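\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\vp}{\operatorname{vp}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\POWD}{\textsc{Plurality-One Winner Determination}}
\newcommand{\GWD}{\textsc{Gap Winner Determination}}

\title{Lost by How Much?\\ Depth, Margin, and Winner Determination in Acyclic Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents in a liquid democracy name several acceptable proxies, the plurality winner can depend on which proxies are used. Bentert, Boehmer, Rymar, and Tannenberg proved that it is NP-hard to decide whether a given alternative can win, even in acyclic election graphs with three alternatives, outdegree two, and depth two. We sharpen this theorem to nearly matching time bounds. Consider acyclic elections with $n$ agents, depth $d$, and a fixed number of alternatives, and the task of telling a possible winner from an alternative that always loses by at least $\gamma$ votes. With $\kappa=\min\{\sqrt{dn},\,dn/\gamma\}$, we solve this task in $2^{O(\kappa\log^3 n)}$ time. In particular, the exact problem takes $2^{O(\sqrt n\log^3 n)}$ time at constant depth. Under the Satisfiability Hypothesis and mild conditions on $d$ and $\gamma$, the exponent cannot be lowered to $\kappa^{1-\varepsilon}$, even for three alternatives and outdegree two. For acyclic elections of unbounded depth with three alternatives and outdegree two, we show that it is NP-hard to tell a possible winner from an alternative that always loses by a factor of $1.26$.
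\end{abstract}

\section{Introduction}
In liquid democracy, an agent may hand its vote to a proxy, who may hand it on again. If agents name several acceptable proxies, then the system has to pick one for each of them, and this choice may decide the election. The supporters of a defeated alternative will thus want to know whether another choice would have made it a plurality winner. Bentert et al.~\cite{BBRT} call this problem \POWD. They prove that it is NP-hard already on directed acyclic graphs (DAGs) with three alternatives, outdegree two, and depth two \cite[Theorem~1]{BBRT}.

This theorem leaves two questions open. First, the elections in its proof can be won only through an exact three-way tie. Is it still hard to recognize an alternative that loses by a wide margin? Second, the reduction increases the instance size quadratically, which leaves room for algorithms that are much faster than exhaustive search. Do such algorithms exist? We show that, on DAGs with a fixed number of alternatives, one quantity governs the answers to both questions.

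\paragraph{Related Work.}
The closest work is that of Bentert et al.~\cite{BBRT}, whose model and terminology we use. G\"olz et al.~\cite{GKMP} observed that minimizing the largest voting power is a confluent flow problem. For $k$ sinks, Chen et al.~\cite{CKLRSV} approximate this problem within $1+\ln k$ and prove it NP-hard to approximate within $\frac12\log_2 k$. G\"olz et al.\ extend the hardness to outdegree two. Dey et al.~\cite{DMS} prove NP-hardness for three sinks. These reductions start from the directed two disjoint paths problem, which is polynomial-time solvable on DAGs~\cite{FHW}, so they say nothing about acyclic elections. Dey et al.\ also prove NP-hardness on DAGs with unboundedly many sinks. Their exact algorithms are exponential in the number of delegating agents or of surplus arcs. For DAGs with three alternatives, we are aware neither of an earlier constant-factor hardness result nor, already at depth two, of an exact algorithm running in $2^{n^{1-\varepsilon}}$ time.

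Several of our tools come from elsewhere. Exchange arguments that keep a solution close to a greedy one are known from integer programming and knapsack problems~\cite{EW,CLMZ}. Ours works on nested subtrees. It relies on a theorem of Szemer\'edi and Vu~\cite{SV} and on the removal of near-common divisors, as in the subset sum algorithm of Galil and Margalit~\cite{GM}. Our rounding lemma is an additive version of a procedure of Chen et al.~\cite{CKLRSV}. Our reductions use dummy and filling agents in the manner of~\cite{BBRT}.

\paragraph{Our Contribution.}
We study the problem of distinguishing a possible winner from an alternative that loses by at least $\gamma$ votes in every delegation. The case $\gamma=1$ is the problem of Bentert et al. For DAGs with $n$ agents and depth at most $d$, put
\[
\kappa=\min\bigl\{\sqrt{dn},\ dn/\gamma\bigr\}.
\]
Table~\ref{tab} summarizes our results.

\begin{table}[t]
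\caption{Results for DAGs with a fixed number of alternatives. The algorithms allow any outdegree. The lower bounds hold for three alternatives and outdegree two. SH denotes the Satisfiability Hypothesis, and the bound marked $*$ requires the conditions of Theorem~\ref{thm:main}(b).}
\label{tab}
\centering\small
\begin{tabular}{ll|ll}
Depth & Margin & Algorithm & Lower bound\\\hline
$d$ & $\gamma$ votes & $2^{O(\kappa\log^3 n)}$ (Th.~\ref{thm:main}) & no $2^{O(\kappa^{1-\varepsilon})}$ under SH$^*$ (Th.~\ref{thm:main})\\
$2$ & one vote & $2^{O(\sqrt n\log^3 n)}$ (Pr.~\ref{pr:exact}) & no $2^{O(n^{1/2-\varepsilon})}$ under SH (Th.~\ref{thm:main})\\
$2$ & $n^{1-\delta}$ votes & $2^{O(n^\delta\log n)}$ (Pr.~\ref{pr:margin}) & NP-hard (Th.~\ref{thm:main})\\
constant & $\Omega(n)$ votes & polynomial (Pr.~\ref{pr:margin}) & \\
unbounded & factor $\frac{\eu+2}{\eu+1}-\varepsilon$ & & NP-hard (Th.~\ref{thm:factor})
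\end{tabular}
\end{table}

In Section~\ref{sec:gap}, we solve the problem in $2^{O(\kappa\log^3 n)}$ time for any fixed number of alternatives. Under the Satisfiability Hypothesis, we then rule out the exponent $\kappa^{1-\varepsilon}$. This lower bound covers all regularly growing choices of $2\le d\le n$ and $\gamma$ for which $\gamma$ is at most a small constant fraction of $n$ and $\kappa\ge(\log n)^{1+\Omega(1)}$. Its special case $d=2$, $\gamma=1$ can also be obtained from the reduction in~\cite{BBRT}. Our algorithm shows that, under the same hypothesis, the quadratic blow-up of that reduction is essentially unavoidable.

In Section~\ref{sec:factor}, we drop the depth bound but keep acyclicity, three alternatives, and outdegree two. The problem then stays NP-hard even if the alternative either can win or always loses by a factor of $\frac{\eu+2}{\eu+1}-\varepsilon$, where $\frac{\eu+2}{\eu+1}\approx1.269$.

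\section{Preliminaries}
We write $[u]=\{1,\dots,u\}$ and $\log=\log_2$.

\paragraph{Election Graphs.}
An \emph{election graph} $G$ is a directed graph in which a sink can be reached from every vertex. Its $m\ge2$ sinks are the \emph{alternatives}, and its $n\ge 2$ other vertices are the \emph{agents}. All election graphs in this paper are DAGs. The \emph{depth} of $G$ is the largest number of arcs on a path, and $\|G\|$ is the number of vertices plus the number of arcs.

\paragraph{Delegations.}
A \emph{delegation} $D$ keeps exactly one outgoing arc of each agent. An agent \emph{votes for} the alternative at which its path in $D$ ends. For a vertex $v$, let $T_D(v)$ be the set of agents whose path in $D$ contains $v$, and let $\vp_D(v)=|T_D(v)|$. An alternative is a \emph{plurality winner} in $D$ if no alternative has larger $\vp_D$. If $G$ has depth at most $d$, then a path contains at most $d$ agents, and so
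\begin{equation}\label{eq:sum}
\sum_{v\text{ agent}}\vp_D(v)\le dn .
\end{equation}
When an alternative $s$ is distinguished, we call the others its \emph{rivals}.

\paragraph{Complexity Assumption.}
A refutation of the Exponential Time Hypothesis was announced in 2026~\cite{OAI}, and we do not assume that hypothesis. We use the weaker \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH} in the following form (see~\cite{MIT}): there is no $\varepsilon>0$ such that \textsc{3-Sat} with $N$ clauses can be solved in $2^{O(N^{1-\varepsilon})}$ time.

\paragraph{Known Results.}
We use three results without proof. The first is the one-dimensional case of \cite[Corollary~5.2]{SV}, with the sets translated so that they may contain zero.

\begin{fact}\label{f:sv}
There is an integer $c_0\ge1$ such that the following holds for all positive integers $k,\ell,u$ with $\ell k\ge c_0u$. If each of $X_1,\dots,X_\ell\subseteq\{0,\dots,u\}$ has more than $k$ elements, then the sumset $X_1+\dots+X_\ell$ contains an arithmetic progression with more than $\ell k/c_0$ distinct terms.
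\end{fact}

The second is Dinur's PCP theorem of nearly linear size~\cite{Din}, followed by the linear-size gap-preserving reductions to bounded occurrence~\cite{PY} and to \textsc{Max-2-Sat}~\cite{GJS}.

\begin{fact}\label{f:pcp}
There are an integer $B\ge1$, a rational $\eta>0$, and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ with $N_0$ clauses to a formula $\psi$ with $N\le N_0\log^{O(1)}N_0$ clauses and an integer $0\le\ell\le N$. Each clause of $\psi$ has one or two literals, and each variable occurs in at most $B$ clauses. If $\varphi$ is satisfiable, then some assignment violates at most $\ell$ clauses of $\psi$. Otherwise, every assignment violates at least $\ell+\eta N$ of them.
\end{fact}

The third is due to Feige \cite[proof of Theorem~5.3]{Fei}.

\begin{fact}\label{f:cover}
For every $\varepsilon>0$, given sets $Q_1,\dots,Q_p$ with union $U$ and an integer $k\le p$, it is NP-hard to distinguish the case that some $k$ of the sets cover $U$ from the case that any $k$ of them cover at most $(1-1/\eu+\varepsilon)|U|$ elements.
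\end{fact}

\section{Gap Winner Determination}\label{sec:gap}
This section is devoted to the following promise problem. For $\gamma=1$, one of its two cases always applies, and we recover \POWD.

\begin{center}
\begin{minipage}{0.93\textwidth}
\GWD\\[4pt]
\begin{tabular}{@{}lp{0.82\textwidth}@{}}
\textbf{Input:} & An election graph $G$, an alternative $s$, and an integer $\gamma\in[n]$.\\
\textbf{Question:} & Is $s$ a plurality winner in some delegation (yes-instance), or does every delegation give some rival at least $\gamma$ more votes than $s$ (no-instance)?
\end{tabular}
\end{minipage}
\end{center}

Sections~\ref{sec:exact} and~\ref{sec:margin} give one algorithm for each of the two terms in $\kappa$. Section~\ref{sec:lower} gives the lower bound and combines the three results.

\subsection{Small Margins}\label{sec:exact}
We show that every attainable election result is attained by a delegation that follows a simple rule with few exceptions. If there were many exceptions, then we could move equally many votes in both directions between two alternatives and obtain a simpler delegation. The difficulty is that the movable groups of voters can be nested, so they cannot be chosen independently. The next lemma deals with this.

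A \emph{family} is a finite list of nonempty sets, and its \emph{volume} is the sum of their sizes. A \emph{selection} picks at most one number from each member. For an integer $w\ge2$, let $\Lambda=\lfloor\log w\rfloor+1$ and $\tau(w)=16c_0w\Lambda^2$.

\begin{lemma}\label{lem:sums}
Let $\mathcal A$ and $\mathcal B$ be families of subsets of $[w]$, each of volume at least $\tau=\tau(w)$. Then some selection from $\mathcal A$ and some selection from $\mathcal B$ have the same positive sum.
\end{lemma}

\begin{proof}
Call $(\max X)/|X|$ the \emph{sparsity} of a set $X$. Let $r$ be the least number such that, in at least one of the two families, the members of sparsity at most $r$ have volume at least $\tau/2$. By symmetry, let $\mathcal B$ be such a family. By the minimality of $r$, the members of $\mathcal A$ of sparsity at least $r$ have volume at least $\tau/2$. As $\Lambda\ge2$, we get
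\begin{equation}\label{eq:A}
\sum_{X\in\mathcal A}\max X\ge r\tau/2\ge32c_0wr .
\end{equation}

\textbf{Cleaning $\mathcal B$.}
For some power of two $k\le w$, the members of $\mathcal B$ with sparsity at most $r$ and size in $[k,2k)$ have volume at least $\tau/(2\Lambda)$. Keep only these members. They are subsets of $[u]$, where $u=\min\{w,\lfloor2kr\rfloor\}$. Put $\ell=\lceil c_0w/k\rceil\le2c_0w/k$. Then $\ell u\le4c_0wr$, and we have kept at least $\tau/(4\Lambda k)\ge2\ell\Lambda$ members.

Start with $g=1$. While there is a multiple $g'>g$ of $g$ such that fewer than $2\ell$ members are not contained in $g'\ZZ$, discard those members and replace $g$ by $g'$. After $\Lambda$ rounds, we would have $g>w$ and a remaining member contained in $g\ZZ$, which is impossible. So the process stops. All members are now contained in $g\ZZ$, and
\begin{equation}\label{eq:div}
\text{for every multiple $g'>g$ of $g$, at least $2\ell$ members are not contained in $g'\ZZ$.}
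\end{equation}

\textbf{Consecutive multiples from $\mathcal B$.}
Take any $\ell$ members, insert $0$ into each, and apply Fact~\ref{f:sv}, using $\ell k\ge c_0w\ge c_0u$. We obtain $x\ge0$ and $h\ge1$ such that $x,x+h,\dots,x+wh$ are sums of selections from these members. Both $x$ and $h$ are divisible by $g$. Moreover, $wh\le\ell u$, and hence $h\le\ell$.

Next, we correct the residue of $x$ modulo $h$. We grow a set $R\subseteq g\ZZ/h\ZZ$ of residues of selections from further members, starting from $R=\{0\}$. If $R$ is not the whole group $g\ZZ/h\ZZ$, then its stabilizer is a proper subgroup $g'\ZZ/h\ZZ$. As long as fewer than $2\ell$ members have been used, \eqref{eq:div} provides an unused member with an element $y\notin g'\ZZ$. We use this member and replace $R$ by the strictly larger set $R\cup(R+y)$. After fewer than $h\le\ell$ steps, $R$ is the whole group and thus contains $-x$. Adding the corresponding selection to $x+h,\dots,x+wh$ yields a set $P$ of $w$ consecutive positive multiples of $h$. Each of them is the sum of a selection from $\mathcal B$, and $\max P\le2\ell u\le8c_0wr$.

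\textbf{Hitting $P$ from $\mathcal A$.}
Among any $h$ integers, some nonempty subcollection has a sum divisible by $h$. From the numbers $\max X$ with $X\in\mathcal A$, we can therefore repeatedly remove a group of at most $h$ numbers whose sum is divisible by $h$, until fewer than $h$ numbers remain. The remaining numbers add up to less than $hw\le4c_0wr$. By~\eqref{eq:A}, the total of the removed numbers eventually exceeds $\max P$. This total starts at $0$, is always a multiple of $h$, and grows by at most $hw$ per group. Hence it lies in $P$ at some point.
\end{proof}

The \emph{result} of a delegation is the vector of the vote counts of all alternatives.

\begin{proposition}\label{pr:exact}
For every fixed $m$, the results of all delegations of a DAG with $m$ alternatives and depth at most $d$ can be listed in $2^{O(\sqrt{dn}\log^3n)}$ time. In particular, \POWD{} on such graphs can be solved within this time.
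\end{proposition}

\begin{proof}
We may assume $d\le n$. Order the alternatives arbitrarily. Number the agents $1,\dots,n$ such that every arc between agents leads to a smaller number. A \emph{labeling} $\lambda$ assigns an alternative to every vertex, with $\lambda(a)=a$ for each alternative $a$. Let $L(v)$ be the set of labels of the out-neighbors of $v$. We call $\lambda$ \emph{valid} if $\lambda(v)\in L(v)$ for every agent $v$. Since $G$ is acyclic, $\lambda$ is valid if and only if there is a delegation in which each agent $v$ votes for $\lambda(v)$.

Fix an attainable result. Among the valid labelings with this result, let $\lambda$ be the one for which $(\lambda(1),\dots,\lambda(n))$ is lexicographically smallest, and let $D$ be a corresponding delegation. Put $w=\lceil\sqrt{dn}\rceil$, $\tau=\tau(w)$, and $\mu=2\tau+2w$. For alternatives $a<b$, let $V_{ab}$ consist of the agents $v$ with $\lambda(v)\in\{a,b\}\subseteq L(v)$.

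\medskip\noindent
\textbf{Claim.} \emph{There are no sets $I,J\subseteq V_{ab}$ of size $\mu$ with $\max I<\min J$ such that all of $I$ is labeled $b$ and all of $J$ is labeled $a$.}
\medskip

Suppose that such sets exist. Call an agent $v$ \emph{light} if $\vp_D(v)\le w$. By~\eqref{eq:sum}, at most $w$ agents are not light. After removing these from $I$ and $J$, both sets have at least $2\tau+w$ elements. A \emph{bunch} is an inclusion-maximal set $T_D(v)$ with $v$ light. The bunches partition the light agents, and each has at most $w$ elements. For $v\in I$, fix an out-neighbor $p(v)$ labeled $a$. For $v\in J$, fix an out-neighbor $p(v)$ labeled $b$.

By adding bunches one at a time, we can split the bunches into two classes that each contain at least $\tau$ agents of $I$. For one of the two classes, at least half of the agents $v\in J$ have $p(v)$ outside the bunches of this class. Restrict $I$ to this class and $J$ to these agents. Now $|I|,|J|\ge\tau$, and no $p(v)$ with $v\in J$ lies in a bunch that meets $I$.

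For a set $Y$ of agents, write $T(Y)=\bigcup_{v\in Y}T_D(v)$. Consider a bunch that meets $I$ in the agents $v_1>\dots>v_t$. The set $T_D(v)$ contains no agent smaller than $v$, so the numbers $|T(\{v_1,\dots,v_j\})|$ for $j\in[t]$ are strictly increasing. They form a $t$-element subset of $[w]$. These subsets, one for each bunch meeting $I$, form a family of volume $|I|$. Define a second family from $J$ in the same way. Since bunches are disjoint, Lemma~\ref{lem:sums} gives nonempty sets $I'\subseteq I$ and $J'\subseteq J$ with $|T(I')|=|T(J')|$.

Change the labels on $T(I')$ from $b$ to $a$ and those on $T(J')$ from $a$ to $b$. This preserves the result. The new labeling is also valid:
\begin{itemize}
\item For $v\in I'$, the vertex $p(v)$ is an alternative or an agent smaller than $\min J$. It is thus not in $T(J')$ and keeps the label $a$.
\item For $v\in J'$, the vertex $p(v)$ is in no bunch meeting $I$. It is thus not in $T(I')$ and keeps the label $b$.
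\item Any other agent lies in $T(I')$ if and only if its successor in $D$ does, and likewise for $T(J')$. So it still has the same label as this successor.
\end{itemize}
The smallest relabeled agent is $\min I'$, and its label decreased. This contradicts the choice of $\lambda$ and proves the claim.

\medskip
Let $\theta_{ab}$ be the $\mu$-th smallest agent of $V_{ab}$ with label $b$, or $n$ if there is no such agent. Say that an agent $v$ \emph{prefers} $a$ to $b$ if $v\le\theta_{ab}$, and $b$ to $a$ otherwise. By the claim, at most $2\mu$ agents of $V_{ab}$ carry the label from $\{a,b\}$ that they do not prefer. Let $E$ be the set of all these agents, over all pairs $a<b$. Then $|E|\le\mu m^2$. For $v\notin E$, the label $\lambda(v)$ is the unique element of $L(v)$ that $v$ prefers to all other elements of $L(v)$.

The set $L(v)$ is determined by the labels of agents smaller than $v$. Hence $\lambda$ can be reconstructed in one pass from the thresholds $\theta_{ab}$, the set $E$, and the labels on $E$. The algorithm tries all of the at most $(n+1)^{m^2}(nm+1)^{\mu m^2}$ such descriptions. It outputs the result whenever the reconstruction produces a valid labeling. As $\mu=O(\sqrt{dn}\log^2n)$, the running time follows.
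\end{proof}

\subsection{Large Margins}\label{sec:margin}
If an error of $\gamma$ votes is acceptable, then we may first split votes and round afterwards. A \emph{fractional delegation} assigns a nonnegative rational flow to each arc such that the outflow of each agent exceeds its inflow by one. The following rounding procedure and its potential function are due to Chen et al.~\cite{CKLRSV}. We include the proof because we need an additive guarantee.

\begin{lemma}\label{lem:round}
Let $H$ be an acyclic election graph with $k\ge1$ alternatives. Suppose that we are given a fractional delegation in which every agent with at least two outgoing arcs has outflow at most $w$, where $w>0$. Then we can compute in polynomial time a delegation in which the number of votes of each alternative is at most its inflow plus $w\log k$.
\end{lemma}

\begin{proof}
We modify the graph and the flow until no agent remains. Each agent starts with a supply of one, and its outflow will always equal its supply plus its inflow. The \emph{load} of an alternative is its inflow plus the supply merged into it. Arcs without flow are deleted immediately. Let $\widehat H$ be the current graph together with a reversed copy of each arc entering an alternative. We always apply the first applicable rule.

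\textbf{Rule 1.} If an agent $v$ has only one out-neighbor, then merge $v$ into it, adding up supplies and parallel arcs. In the output, $v$ uses an original arc represented by its last outgoing arc. The graph stays acyclic, and loads and the remaining outflows do not change.

\textbf{Rule 2.} If $\widehat H$ has a simple directed cycle of length at least three, then decrease the flow on the arcs that it traverses forwards and increase the flow on those that it traverses backwards. Use the same amount everywhere, chosen such that some arc vanishes. Flow conservation and loads are preserved, and no outflow increases.

\textbf{Rule 3.} Otherwise, consider a strongly connected component of $\widehat H$ that is reachable from an agent and has no leaving arc. It contains an agent. Each of its arcs lies on a cycle, necessarily of length two. So the component is a tree whose edges join agents to alternatives. Its agents have degree at least two, as Rule~1 does not apply. A leaf is therefore an alternative $a$ with a single in-neighbor $v$, and $v$ has an arc to another alternative $b$. Let $pw$ and $qw$ be the flows on $(v,a)$ and $(v,b)$, so that $p+q\le1$. For an alternative $c$, let $x_cw$ be its current load minus its initial load. If $x_a+q\le x_b$, then move the flow of $(v,b)$ to $(v,a)$. Otherwise, move the flow of $(v,a)$ to $(v,b)$.

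Every rule removes an arc, so the procedure runs in polynomial time. Let $\Phi=\sum_c2^{x_c}$, where the sum is over the alternatives that still have an incoming arc. Initially $\Phi\le k$. No alternative re-enters the sum, and Rules~1 and~2 do not increase $\Phi$. In the first case of Rule~3, the values $x_a+q$ and $x_b-q$ lie between $x_a$ and $x_b$, so $\Phi$ does not increase by convexity. In the second case, $a$ leaves the sum, and
\[
2^{x_b+p}\le2\cdot2^{x_b-q}\le2^{x_a}+2^{x_b}.
\]
Thus $\Phi\le k$ throughout. Immediately after its load has increased, an alternative $c$ has an incoming arc, and so $x_c\le\log k$. The final loads are the vote counts.
\end{proof}

To apply the lemma, we have to fix the arcs of the agents that must carry much flow. Minimum cuts find these agents for us.

\begin{proposition}\label{pr:margin}
On DAGs with $m$ alternatives, depth at most $d$, and outdegree at most $\Delta$, \GWD{} can be solved in $\Delta^{O((dn/\gamma)\log m)}\cdot\|G\|^{O(1)}$ time.
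\end{proposition}

\begin{proof}
Let $C$ be the number of agents that can reach $s$. Let $H$ be obtained by deleting $s$ and these agents, and let $n'$ be its number of agents. No arc leaves $H$. So, if $s$ can win, then $H$ has a delegation $D^*$ that gives every rival at most $C$ votes. Conversely, every delegation of $H$ extends to one of $G$ in which the $C$ deleted agents vote for $s$ (cf.\ \cite[Lemma~1]{BBRT}). Put $w=\gamma/(2\lceil\log m\rceil)$.

We explore a search tree. A node consists of a set $X$ of agents of $H$ and one outgoing arc for each of them, and the root has $X=\emptyset$. At a node, we delete the other outgoing arcs of the agents in $X$ and build a flow network. A source has an arc of capacity one to each agent, and each rival has an arc of capacity $C$ to a target. Agents outside $X$ have vertex capacity $w$. All other capacities are infinite.

If there is a flow of value $n'$, then Lemma~\ref{lem:round} yields a delegation of $H$ that gives each rival at most $C+\gamma/2$ votes. The input is then not a no-instance, and we answer yes. Otherwise, we compute a minimum cut. It consists of the source arcs of a set $U$ of agents, a set $Z$ of agents outside $X$, and the target arcs of a set $R$ of rivals, where
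\begin{equation}\label{eq:cut}
|U|+w|Z|+C|R|<n' .
\end{equation}
If $Z=\emptyset$ or $|X\cup Z|>dn/w$, then we abandon the node. Otherwise, we add $Z$ to $X$ and branch over the at most $\Delta^{|Z|}$ choices of arcs for $Z$. If no node succeeds, then we answer no. The tree has depth at most $n$ and at most $\Delta^{dn/w}$ leaves, which gives the running time.

It remains to show that some node succeeds on a yes-instance. Follow the branch that agrees with $D^*$. We maintain the invariant $\sum_{v\in X}\vp_{D^*}(v)\ge w|X|$, which holds at the root. Suppose that a node on this branch does not succeed. The $D^*$-path of each agent outside $U$ meets $Z$ or ends in $R$, so
\[
n'-|U|\le\sum_{v\in Z}\vp_{D^*}(v)+C|R| .
\]
Together with~\eqref{eq:cut}, this gives $\sum_{v\in Z}\vp_{D^*}(v)>w|Z|$. Thus $Z\neq\emptyset$, and the invariant holds for $X\cup Z$. By~\eqref{eq:sum}, we have $|X\cup Z|\le dn/w$. The branch is therefore never abandoned and must end in success.
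\end{proof}

\subsection{Lower Bound}\label{sec:lower}
We now encode a formula with about $\kappa$ clauses in an election with $n$ agents. The idea is to let one pair of influential agents force consistent truth values on up to $d-1$ variables at once.

\begin{proposition}\label{pr:red}
There is a positive integer $K$ with the following property. Let $\varphi,\psi,N,\ell$ be as in Fact~\ref{f:pcp}, and let $n,d,\gamma$ be integers with $2\le d\le n$, $1\le\gamma\le n/K$, and $\kappa\ge KN$. From $\psi$ and $\ell$, we can construct in $n^{O(1)}$ time a DAG $G$ with exactly $n$ agents, three alternatives, maximum outdegree two, and depth at most $d$, together with an alternative $s$. The instance $(G,s,\gamma)$ is a yes-instance if $\varphi$ is satisfiable and a no-instance otherwise.
\end{proposition}

\begin{proof}
Put $r=\min\{d-1,2N\}$ and $q=\lceil2N/r\rceil$. Then $2N\le qr\le4N$ and $q\le1+4N/d$. Add unused variables until $\psi$ has exactly $qr$ variables, and arrange them in $q$ sequences of length $r$, called \emph{ladders}. For the last variable $x$ of each ladder, add $Br$ copies of the \emph{guard clause} $x\vee\neg x$. There are now $M=N+qrB$ clauses. Define
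\[
\rho=\Bigl\lceil\frac{\gamma+2+4N}{\eta N}\Bigr\rceil,\qquad
W=2qr+\rho M+\gamma+2,\qquad
Y_0=qr+\rho(M-\ell),\qquad C=qW+Y_0 .
\]
The alternatives are $s$, $t$, and $f$. We introduce the following agents.
\begin{itemize}
\item Each variable has two \emph{literal agents}. For the first variable of a ladder, both have arcs to $t$ and $f$. For any other variable, both have arcs to the two literal agents of the preceding variable. The literal agents of the last variable are the \emph{top agents} of the ladder.
\item Each top agent has $W$ \emph{dummy agents}, whose only arc leads to it.
\item Each of the $M$ clauses has $\rho$ \emph{clause agents}, each with arcs to the agents of its literals.
\item There are $\rho(M-2\ell)\ge0$ \emph{filling agents} whose only arc leads to $f$, and $C$ filling agents whose only arc leads to $s$.
\end{itemize}
This DAG has maximum outdegree two and depth $r+1\le d$. In every delegation, $s$ receives $C$ votes, while $t$ and $f$ together receive $2C$ votes. Since $W=O(\gamma+N)$, the number of agents is
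\[
3C=O\bigl((1+N/d)(\gamma+N)\bigr)=O\bigl(\gamma+N+N\gamma/d+N^2/d\bigr),
\]
with constants depending only on $B$ and $\eta$. By our assumptions, each of the last four terms is at most $n/K$. So $3C\le n$ if $K$ is large enough. To reach exactly $n$ agents, we add equally many direct voters for all three alternatives and at most two more for $s$. It thus suffices to prove two statements about the graph before this padding: if $\varphi$ is satisfiable, then $t$ can receive exactly $C$ votes, and otherwise its vote count always differs from $C$ by at least $\gamma+2$.

$(\Rightarrow)$ Suppose that an assignment violates $\ell'\le\ell$ clauses of $\psi$. In each ladder, let the true literals delegate to one another and finally to $t$, and let the false literals do the same with $f$. The agents of the violated clauses vote for $f$. So do the agents of $\ell-\ell'$ guard clauses, which exist because $qrB\ge N$. All other clause agents delegate to a true literal. Then $t$ receives $qW+qr+\rho(M-\ell)=C$ votes.

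$(\Leftarrow)$ Suppose that $\varphi$ is unsatisfiable, and fix a delegation. Then $t$ receives $jW+Y$ votes, where $j$ counts the top agents and $Y$ counts all literal and clause agents that vote for $t$. Both $Y$ and $Y_0$ lie between $0$ and $2qr+\rho M$. If $j\ne q$, then $|jW+Y-C|\ge\gamma+2$ by the choice of $W$.

So let $j=q$. Call a ladder \emph{full} if both top agents vote for $t$, and \emph{empty} if both vote for $f$. There are equally many full and empty ladders, say $z$ of each. If both literal agents of a variable vote for $t$, then so do all later ones in its ladder, and the ladder is full. Set a variable to true if and only if its positive literal agent votes for $t$. Outside the full ladders, every false literal then votes for $f$. This assignment violates at least $\ell+\eta N$ clauses of $\psi$. At most $zBr$ of them contain a variable of a full ladder, and all agents of the others vote for $f$. In addition, all agents of the $zBr$ guard clauses of empty ladders vote for $f$. Hence
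\[
Y\le2qr+\rho(M-\ell-\eta N)=Y_0+qr-\rho\eta N\le Y_0-\gamma-2 ,
\]
and $t$ receives at most $C-\gamma-2$ votes.
\end{proof}

We are now ready for our main result. Recall that $\kappa=\min\{\sqrt{dn},dn/\gamma\}$, and let $K$ be the constant from Proposition~\ref{pr:red}.

\begin{theorem}\label{thm:main}
The following statements hold for \GWD{} on DAGs with $n$ agents and depth at most $d$.
\begin{enumerate}
\item[(a)] For every fixed number of alternatives, the problem can be solved in $2^{O(\kappa\log^3n)}$ time.
\item[(b)] Assume SH. Let $d=d(n)$ and $\gamma=\gamma(n)$ be integer functions computable in $n^{O(1)}$ time. Suppose that, for some $c>0$ and all sufficiently large $n$,
\[
2\le d\le n,\qquad1\le\gamma\le n/K,\qquad\kappa(n)\ge(\log n)^{1+c},\qquad\kappa(n+1)\le2\kappa(n).
\]
Then there is no $\varepsilon>0$ for which the problem can be solved in $2^{O(\kappa^{1-\varepsilon})}n^{O(1)}$ time, even with three alternatives and maximum outdegree two.
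\item[(c)] For every rational $\delta\in(0,1)$, the problem is NP-hard for $\gamma=\lceil n^{1-\delta}\rceil$, even with three alternatives, maximum outdegree two, and depth two.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use Proposition~\ref{pr:exact} if $\kappa=\sqrt{dn}$. Otherwise, use Proposition~\ref{pr:margin} with $\Delta=n+m$.

For (b), suppose that such an algorithm exists for some $\varepsilon\in(0,1)$, and let the four conditions hold for $n\ge n_0$. Given a 3-CNF formula with $N_0$ clauses, apply Fact~\ref{f:pcp} and find the smallest $n\ge n_0$ with $\kappa(n)\ge KN$. The last condition gives $\kappa(n)=O(N)$, and the third then gives $\log n=O(N^{1/(1+c)})$. Finding $n$, building the instance of Proposition~\ref{pr:red}, and running the algorithm takes $2^{O(N^{1-\varepsilon}+N^{1/(1+c)})}N_0^{O(1)}$ time. As $N\le N_0\log^{O(1)}N_0$, this contradicts SH.

For (c), take $d=2$ and $n=(2KN)^{\lceil2/\delta\rceil}$. Then $\gamma\le2n^{1-\delta}\le n/K$ and $\kappa\ge n^{\delta/2}\ge KN$. So Proposition~\ref{pr:red} gives a polynomial-time reduction from \textsc{3-Sat}.
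\end{proof}

These results nearly pin down the border of polynomial-time solvability for three alternatives and outdegree two. At depth two, Proposition~\ref{pr:margin} handles a margin of $n/\log n$ votes in polynomial time. Under SH, this is impossible for a margin of $n/(\log n)^{1+c}$. Likewise, a margin of $n/K$ votes can be handled in polynomial time at depth $O(\log n)$, but under SH not at depth $(\log n)^{1+c}$.

\section{Winner Determination at Unbounded Depth}\label{sec:factor}
We now measure the margin by a factor. With three alternatives, losing by a constant factor means losing by $\Omega(n)$ votes. By Proposition~\ref{pr:margin}, constant-factor hardness therefore requires unbounded depth, unless $\mathrm P=\mathrm{NP}$. We show that, with unbounded depth, the factor can be substantial. The proof uses a gadget in which the path of one influential agent lets a rival obtain at most one out of many designated agents.

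\begin{theorem}\label{thm:factor}
For every $\varepsilon\in(0,1/4)$, the following two cases are NP-hard to distinguish, even on DAGs with three alternatives and maximum outdegree two:
\begin{enumerate}
\item[(i)] $s$ is a plurality winner in some delegation;
\item[(ii)] in every delegation, some rival receives at least $\frac{\eu+2}{\eu+1}-\varepsilon$ times as many votes as $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the problem in Fact~\ref{f:cover}, with the same $\varepsilon$. The alternatives are $s$, $a$, and $b$. For convenience, we say that an alternative votes for itself.

A \emph{selection gadget} on a vertex $z$ has agents $x_1,\dots,x_{2p}$ and $y_1,\dots,y_{2p}$. Writing $x_0=a$ and $y_{2p+1}=z$, its arcs are
\[
(x_j,x_{j-1}),\ (x_j,z),\ (y_j,y_{j+1})\quad\text{for }j\in[2p],\qquad
(y_{2i-1},x_{2i}),\ (y_{2i},x_{2i-1})\quad\text{for }i\in[p].
\]
We call $y_1$ the \emph{tip} and $y_{2i}$ the \emph{selector} of $Q_i$. The gadget has two properties.

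First, \emph{if $z$ votes for $b$, then for each $i$ we can let the tip vote for $b$ and $y_{2i}$ vote for $a$.} To this end, use the disjoint paths $y_1,\dots,y_{2i-1},x_{2i},z$ and $y_{2i},x_{2i-1},\dots,x_1,a$.

Second, \emph{if the tip votes for $b$, then $z$ votes for $b$ and at most one selector votes for $a$.} Indeed, the path of the tip can reach $b$ only through $z$, so $z$ votes for $b$. Consequently, if some $x_j$ votes for $b$, then so do $x_{j+1},\dots,x_{2p}$. Let $y_j$ be the last of $y_1,\dots,y_{2p}$ on the path of the tip, and let $i=\lceil j/2\rceil$. The selectors before $y_{2i}$ lie on this path and vote for $b$. If $i<p$, then the path continues with $x_{2i-1}$ or $x_{2i}$, so $x_{2i},\dots,x_{2p}$ vote for $b$. Every arc leaving $\{y_{2i+1},\dots,y_{2p}\}$ leads to one of these agents or to $z$. Hence the selectors after $y_{2i}$ vote for $b$ as well.

We build $k$ gadgets, the first on $b$ and each further one on the tip of its predecessor. For each element $u\in U$, list the selectors, in all gadgets, of the sets containing $u$. Add a directed path with one new agent per listed selector, and give each of these agents an arc to its selector. Let $v_u$ be the first agent of this path. Let $n_0$ be the number of agents introduced so far, let $\rho$ be a multiple of $n_0$ to be fixed below, and put
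\[
F=\rho|U|,\qquad A=\lfloor F/\eu\rfloor,\qquad W=F+A,\qquad C=W+n_0 .
\]
Attach $\rho$ dummy agents to each $v_u$ and $W$ dummy agents to the tip of the last gadget. Finally, add $A$ direct voters for $a$ and $C$ direct voters for $s$. The graph is a DAG with maximum outdegree two, and $s$ always receives $C$ votes.

$(\Rightarrow)$ Suppose that $k$ sets cover $U$. By the first property, we can let all tips vote for $b$ while, in the $j$-th gadget, the selector of the $j$-th set of the cover votes for $a$. Then every $v_u$ can vote for $a$. Thus $a$ receives at most $F+A+n_0=C$ votes and $b$ receives at most $W+n_0=C$ votes, so $s$ is a plurality winner.

$(\Leftarrow)$ Suppose that any $k$ sets leave at least $(1/\eu-\varepsilon)|U|$ elements uncovered, and fix a delegation. If the last tip votes for $a$, then $a$ receives at least $W+A$ votes. Otherwise, the second property shows that all tips vote for $b$ and that at most $k$ selectors vote for $a$. For every element $u$ outside the corresponding sets, $v_u$ votes for $b$. So $b$ receives at least $W+(1/\eu-\varepsilon)F$ votes. In both cases, the ratio between the votes of some rival and those of $s$ is at least
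\[
\frac{(1+2/\eu-\varepsilon)F-2}{(1+1/\eu)F+n_0}.
\]
As $\rho/n_0$ grows, this tends to $\frac{\eu+2}{\eu+1}-\frac{\eu}{\eu+1}\varepsilon$, uniformly over all instances. Choosing $\rho/n_0$ as a sufficiently large constant depending on $\varepsilon$ yields (ii) and keeps the reduction polynomial.
\end{proof}

\section{Conclusion and Future Work}
For acyclic elections with a fixed number of alternatives, we have shown how the cost of recognizing a possible plurality winner depends on the depth and on the margin. The exponent $\min\{\sqrt{dn},dn/\gamma\}$ is achievable up to logarithmic factors. Under SH and the conditions of Theorem~\ref{thm:main}(b), no smaller power of it is achievable. Since Proposition~\ref{pr:exact} lists all attainable results, it also applies to every efficiently computable voting rule that depends only on the vote counts. We close with three questions.

First, Theorem~\ref{thm:factor} is not matched by an algorithm. What is the best factor achievable in polynomial time on DAGs with three alternatives?

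Second, our exact algorithm relies on a topological order. Does a similar bound hold for election graphs that contain cycles but no long paths?

Third, the exchange argument keeps one delegation per result and loses track of how many there are. Can the delegations in which an alternative wins be counted within comparable time?

\end{document}
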